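# A SHORT PROOF THAT THE VALUE OF A QUADRATIC PROGRAM CAN BE FOUND IN FINITELY MANY STEPS

Claude

*Autonomous unpublished manuscript*

The subject of this note is the program

$$
(1)\qquad \begin{cases} V \triangleq \inf\limits_x:\ \ \mathcal Q(x)\triangleq x\cdot Qx+x\cdot q\\[4pt] \text{s/t:}\ \ Ax\le a\qquad x\ge 0\end{cases}
$$

with arbitrary real data. Answering a question of Gale, Eaves [2] showed that a finite procedure determines $V$, and so decides whether $V=-\infty$. We prove this by constructing finitely many lines whose feasible points already give the infimum $V$. Apart from solving linear equations, the proof needs only the minimization of a quadratic in one variable.

Eaves truncates the feasible region by $e\cdot x\le k$, where $e=(1,\dots,1)$, and follows Kuhn–Tucker points as $k\to\infty$ with the parametric simplex method. Hu, Mitchell and Pang [4] use linear programs with complementarity constraints. The argument closest to ours is that of Plutenko [5], who also descends in dimension to problems in one variable and uses bounded slices of an orthant. At each step he diagonalizes the form and splits the region into orthants, and a case analysis shows that boundedness passes from the facets of each part to the whole part. Replacing a variable by finitely many test values is the idea of Weispfenning's elimination method [6], which he also applied to optimization [7]. Here we test along a direction $d$ with $e\cdot d=0$. Every feasible chord in such a direction is bounded, whatever $Q$ may be, so the question of unboundedness does not arise until one variable is left.

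The matrix $A$ is $m\times n$ with $n\ge1$, and $Q'=Q+Q^T$. A *finite procedure* performs finitely many arithmetic operations and comparisons on the data. Write $g_1(x),\dots,g_{m+n}(x)$ for the components of $a-Ax$ and of $x$, so that the feasible region is

$$P=\{x:\ g_i(x)\ge0,\ \ i=1,\dots,m+n\}.$$

We allow $P$ to be empty, in which case $V=+\infty$. A *flat* is a nonempty affine subspace, given by a point and a basis of its directions. The *slope* of an affine function $g$ along a vector $d$ is $g(d)-g(0)$.

We begin with the familiar case of one variable.

**Lemma 1:** Let $\varphi(t)=c_1t^2+c_2t+c_3$, and let $I$ be a nonempty interval $[\alpha,\beta]$ or $[\alpha,\infty)$. If $I$ is unbounded and $(c_1,c_2)$ is lexicographically negative, then $\varphi(t)\to-\infty$ as $t\to\infty$. Otherwise $\varphi$ attains its minimum on $I$, either at an endpoint or, with $c_1>0$, at the zero of $\varphi'$.

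**Proof:** In the first case $c_1t+c_2$ stays below a negative constant for large $t$, so $\varphi(t)\to-\infty$. Suppose we are not in that case. If $c_1>0$, completing the square shows that the point of $I$ nearest to $-c_2/(2c_1)$ is a minimizer. If $c_1\le0$ and $I$ is bounded, an endpoint is a minimizer by concavity. If $c_1\le 0$ and $I$ is unbounded, then $c_1=0\le c_2$ and $\alpha$ is a minimizer. $\boxtimes$

For a point $x$ and a vector $d\neq0$, put

$$(2)\qquad I(x,d)\triangleq\{t:\ x+td\in P\}.$$

This set is defined by $m+n$ linear inequalities in $t$. It is therefore a closed interval, possibly empty, which can be computed, and at each endpoint some $g_i$ with nonzero slope along $d$ vanishes. Because $P$ lies in the nonnegative orthant, a positive entry of $d$ bounds the interval below and a negative entry bounds it above.

Now let $L$ be a flat of dimension at least two. By solving one homogeneous equation in at least two unknowns, choose a vector $d\ne0$ parallel to $L$ with $e\cdot d=0$. The derivative of $\mathcal Q$ along $d$ is the affine function

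$$g_0(x)\triangleq d\cdot(Q'x+q),$$

whose slope along $d$ is $2\,d\cdot Qd$. The *children* of $L$ are the sets

$$(3,i)\qquad \{x\in L:\ g_i(x)=0\}$$

for those $i=0,1,\dots,m+n$ such that $g_i$ has nonzero slope along $d$. Such a $g_i$ is not constant on $L$, so each child is a flat of dimension $\dim L-1$.

**Lemma 2:** For every feasible $x$ in $L$, some child of $L$ contains a feasible $y$ with

$$(4)\qquad \mathcal Q(y)\le\mathcal Q(x)\qquad\text{and}\qquad e\cdot y=e\cdot x .$$

**Proof:** Since $d\neq 0$ and $e\cdot d=0$, the vector $d$ has entries of both signs. So $I(x,d)$ is bounded, and it contains $0$. On this interval minimize

$$\varphi(t)=\mathcal Q(x+td)=(d\cdot Qd)\,t^2+g_0(x)\,t+\mathcal Q(x),$$

taking the minimizer $t$ supplied by Lemma 1. Then $y=x+td$ is feasible, lies in $L$, and satisfies (4). If $t$ is an endpoint, then $g_i(y)=0$ for some $g_i$ with nonzero slope along $d$. If not, then $g_0(y)=\varphi'(t)=0$, and $g_0$ has slope $2\,d\cdot Qd>0$. In both cases $y$ lies in a child of $L$. $\boxtimes$

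The procedure starts with the list whose only member is $R^n$. It replaces every flat on the list by its children, and does this $n-1$ times. The result is a list $\mathcal L$ of at most $(m+n+1)^{n-1}$ lines. By $n-1$ applications of Lemma 2, for every feasible $x$ there is a feasible $y$ on one of these lines that satisfies (4). Consequently

$$(5)\qquad V=\min_{L\in\mathcal L}\ \inf\{\mathcal Q(y):\ y\in P\cap L\}.$$

Write each line as $\{x+td\}$, with the sign of $d$ chosen so that it has a positive entry. If $I(x,d)$ is empty, the line contributes $+\infty$ to (5). Otherwise $I(x,d)$ is bounded below, and Lemma 1 gives the contribution. It also gives either a point attaining that value or a half-line along which $\mathcal Q\to-\infty$. This proves Eaves's theorem in the following form.

**Theorem:** A finite procedure determines the value $V$ of (1). It also finds an optimal solution when $V$ is finite, and a feasible half-line along which $\mathcal Q\to-\infty$ when $V=-\infty$. $\boxtimes$

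The existence of the optimal solution is the theorem of Frank and Wolfe [3], and that of the half-line goes back to Eaves [1]. Neither was assumed above. Nor did we use multipliers, linear programming, compactness, truncation or diagonalization. The proof holds as written over any ordered field, and the substitution $x=x^+-x^-$ with $x^\pm\ge0$ extends it to an arbitrary polyhedron. It thus also gives the attainment and decidability results of [5].

The child $(3,0)$ cannot be omitted. For example, $(x_1-x_2)^2-x_1$ is bounded below on both edges of the quadrant $x\ge0$. With $d=(1,-1)$, the child $(3,0)$ is the line $x_1-x_2=1/4$. There the objective equals $1/16-x_1$, so $V=-\infty$.

On the way to $V$, Eaves also finds the eventual behavior of the programs

$$
(6,k)\qquad \begin{cases} V_k\triangleq\min\limits_x:\ \ \mathcal Q(x)\\[4pt] \text{s/t:}\ \ x\in P\qquad e\cdot x\le k\end{cases}
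$$

when $P$ is nonempty. The same lines give this as well. Since (4) preserves $e\cdot x$, formula (5) holds for $V_k$ once the constraint $e\cdot y\le k$ is added. To each $L\in\mathcal L$ that meets $P$ we assign vectors $s$ and $r$ as follows.

a) If $\mathcal Q$ attains a minimum on $P\cap L$, let $s$ be a minimizer and let $r=0$.

b) Otherwise $P\cap L$ is a half-line along which $\mathcal Q\to-\infty$. Its direction is nonnegative and nonzero, so we can take $t=e\cdot y$ as parameter and write it as $\{s+tr:\ t\ge\alpha\}$. The function $\mathcal Q(s+tr)$ is concave and tends to $-\infty$, so for all large $k$ its minimum on $[\alpha,k]$ occurs at $t=k$.

In either case $s+kr$ minimizes $\mathcal Q$ on $\{y\in P\cap L:\ e\cdot y\le k\}$ for all large $k$. Expand $\mathcal Q(s+kr)=C_1k^2+C_2k+C_3$ and, as in [2], take a line whose triple $(C_1,C_2,C_3)$ is lexicographically least. For this line and all large $k$, the point $s+kr$ solves $(6,k)$ and

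$$V_k=C_1k^2+C_2k+C_3 .$$

The pair $(C_1,C_2)$ is zero in case a) and lexicographically negative in case b). Hence (5) yields the criterion of [2]: if the chosen pair is lexicographically negative then $V=-\infty$, and if it is not then $V=C_3$.
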